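# WIDTH AGAINST WEIGHT IN ELMAN NETWORKS: THE PRICE OF THE KUAN–HORNIK–WHITE RESTRICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kuan, Hornik and White prove that recurrent back-propagation converges in Elman networks whose recurrent weights have small Frobenius norm. We study what this restriction costs. Suppose that such a network, with $q$ analytic hidden units and linear output, reproduces a random sign seen $L$ steps earlier with root mean square error at most $1/L$. Then its output weights $\beta$ satisfy
$$\log(1+|\beta|^2)\ \ge\ (L-\log_2 q)^+\log L-O(L\log\log L).$$
For $q>L$, logistic networks attain the leading term at subexponential widths, and one specially constructed analytic activation attains it at all widths. We also show that a restricted network distinguishes only $O(1+q|\beta|^2)$ binary input histories at fixed accuracy. With small initial output weights and learning rates, training on the delay takes $L^{(1-o(1))L}$ steps at any subexponential width. Restricting only the spectral norm makes all these costs polynomial.

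## 1. INTRODUCTION

Recurrent networks are useful because they remember, but convergence proofs for their training generally require them to forget. Kuan, Hornik and White (1990, 1994) (KHW) established almost sure convergence of recurrent back-propagation when the state recursion is a contraction. For Elman networks they made the condition explicit: the Frobenius norm of the recurrent weights must be less than the reciprocal of the largest slope of the activation, that is, less than 4 for logistic units.

Massé and Ollivier (2020) have since proved local convergence under a weaker stability condition. The global theorem of Lam, Sirignano and Spiliopoulos (2025) concerns $q$ logistic units with recurrent weights below $1/q$ in magnitude, and these networks again obey KHW's restriction.

The restriction leaves the width, the input weights and the output weights free, so one may hope to compensate by enlarging them. We ask how much compensation is needed to reproduce an input presented $L$ steps earlier. There are three answers.

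1. *Width and output weights trade off.* For analytic hidden units and a monotone Lipschitz output function, the squared norm of the output weights must grow like $L^L$, except that each doubling of the width can remove one factor of $L$. This is the rate for accurate recall of random signs, and it is optimal over analytic activations. At subexponential width, $L^{(1-o(1))L}$ is needed for any fixed gain over the constant predictor, whatever the bounded i.i.d. input.
2. *A restricted network has few states.* For any bounded Lipschitz activation and Lipschitz output function, it distinguishes $O(1+q|\beta|^2)$ binary histories at fixed accuracy. Two units already achieve this up to logarithmic factors.
3. *KHW's Elman corollary admits no polynomial time bound for reaching a good predictor.* This holds for linear output, small initial output weights and non-overshooting learning rates. The cause is the Frobenius norm, since a contraction in the spectral norm permits polynomial time.

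Earlier lower bounds are of three kinds.

The first uses geometric forgetting (Bengio, Simard and Frasconi, 1994; Hammer and Tiňo, 2003; Miller and Hardt, 2019; Song, 2026). With contraction constant $1-\varepsilon$, it forces $q|\beta|^2$ to be at least of order $(1-\varepsilon)^{-2L}$. This says nothing when $\varepsilon\le1/L$, whereas our bounds are uniform in $\varepsilon$.

The second counts units in linear networks (Jaeger, 2002; François, Orvieto and Bach, 2025), and says nothing once $q>L$.

The third, closest in form to ours, is due to Ran-Milo et al. (2024). They show that width or weights must be exponential for copying in linear networks with a real diagonal recurrence. Our networks are nonlinear and fully connected, and the nonlinearity changes the answer.

Our counting argument combines the volume estimate of Douady and Oesterlé (1980) with a capacity of the kind studied by Meckes (2015). It also uses the Gaussian shift proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). Tiňo and Hammer (2003) gave earlier dimension estimates for the states of contractive networks. Our dimension reduction adapts the Lyapunov–Perron method for inertial manifolds (Foias, Sell and Temam, 1988). The constructions borrow Cantor set storage from Siegelmann and Sontag (1995), and the idea of a purpose-built activation from Maiorov and Pinkus (1999).

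## 2. HEURISTICS AND THE DELAY PROBLEM

KHW's Elman network has an activation $G_0:\mathbb R\to[0,1]$ and recurrent weight vectors $\delta_1,\dots,\delta_q$. Their Assumption B.3(b) reads $c_G(\sum_i\delta_i^T\delta_i)^{1/2}\le1-\varepsilon$. We take $c_G=\sup_{\mathbb R}|G_0'|$, as in their logistic example. In general they take the supremum over the range of net inputs, which is the same when that range contains a point of greatest slope.

Replace each activation $A$ by $2A-1$, and put $G(u)=2G_0(u/(2c_G))-1$. With input vector $(1,X_t)$, $X_t$ scalar, the network becomes
$$A_t=T_{X_t}(A_{t-1}),\qquad T_x(a)=G(b+\gamma x+Wa),\qquad O_t=F(\alpha+\beta^TA_t). \tag{2.1}$$
Here $G$ acts coordinatewise, $W$ has rows $c_G\delta_i^T$, and $\beta$ has been halved. The logistic function becomes $\tanh$, and the restriction becomes $\|W\|_F\le1-\varepsilon$.

Since $T_x$ is a contraction, every left-infinite input history determines a state. For the target $Y_t=X_{t-L}$ we write
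$$Q=Q(\theta)=E(X_{t-L}-O_t)^2$$
for the stationary error of the weights $\theta$. This is twice KHW's objective.

In a linear network, $n$ consecutive inputs must occupy $n$ independent directions for $L-n$ steps. The $n$th singular value of a product of $m$ matrices of Frobenius norm at most one is at most $n^{-m/2}$. Taking $n\approx L/\log L$ suggests $|\beta|^2\approx L^L$ for networks of moderate width.

A nonlinear network can instead store many inputs as digits of a single number. To read a remote digit, it must apply its activation to a greatly magnified copy of that number. Width supplies the magnification: a weight vector of length one can collect $\sqrt M$ times the signal from $M$ identical units.

We therefore first bound the number of digits that width makes visible. We then show that, below that resolution, the outputs are approximately polynomials in few variables and can carry little further information.

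## 3. MAIN RESULTS

Throughout, $|\cdot|$ is the Euclidean norm and $\log$ is the natural logarithm.

**ASSUMPTION C.1:** The $X_t$, $t\in\mathbb Z$, are i.i.d. with $|X_t|\le1$, and $Y_t=X_{t-L}$. ♦

These data satisfy KHW's dependence conditions. We speak of *fair signs* when $P(X_t=1)=P(X_t=-1)=1/2$.

**ASSUMPTION C.2:** $G:\mathbb R\to[-1,1]$ and $F:\mathbb R\to\mathbb R$ are Lipschitz with constant one, and $\|W\|_F<1$. ♦

**ASSUMPTION C.3:** $F$ is nondecreasing, and $G$ extends to a bounded holomorphic function on a strip around the real axis. ♦

Both assumptions on the functions hold for $G=\tanh$ with identity or logistic $F$. Under C.3, Cauchy's estimate gives $C_G\ge1$ such that $|G''(z)|\le C_G$ for $|\operatorname{Im}z|\le1/C_G$.

We use two standard results. First, let
$$\mathcal R(d)=\inf\{I(X_0;\hat X):E(X_0-\hat X)^2\le d^2\},$$
measured in bits. It is positive for $d^2<\operatorname{Var}X_0$. By the converse to Shannon's source coding theorem (Berger, 1971), every finite $\mathcal C\subset\mathbb R^n$ satisfies
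$$E\min_{c\in\mathcal C}|(X_1,\dots,X_n)-c|^2\le nd^2\quad\Longrightarrow\quad\log_2|\mathcal C|\ge n\mathcal R(d). \tag{3.1}$$
For fair signs,
$$\mathcal R(d)\ge1-\log_2(1+d). \tag{3.2}$$
Indeed, the entropy of a sign with variance $v$ is at most its Rényi entropy of order $1/2$, which is $\log_2(1+\sqrt v)$. Apply this conditionally on $\hat X$ and use Jensen's inequality.

Second, $s\ge k\ge1$ real polynomials of degree at most $d$ in $k$ variables have at most $(8eds/k)^k$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995).

We begin by measuring the set of states compatible with given recent inputs.

**LEMMA 3.1:** Suppose C.2 holds. Let $r>0$, and let $p\ge0$ be an integer with $2^p\ge6\sqrt q/r$. Fix inputs $x_1,\dots,x_p$, and put $S=T_{x_p}\circ\dots\circ T_{x_1}([-1,1]^q)$. If $P\subset S$ and $|W(a-a')|>r$ for all distinct $a,a'\in P$, then $|P|\le2^{p+2}$. ♦

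*Proof.* For nonempty $B\subset\mathbb R^q$ define
$$\mathcal E(B)=\inf_\mu\iint e^{-|a-a'|^2/2}\,d\mu(a)\,d\mu(a'),$$
where $\mu$ ranges over finitely supported probability measures on $B$. A map with Lipschitz constant one cannot decrease $\mathcal E$. Also $\mathcal E(B)\ge1/2$ if $B$ has diameter at most one.

We claim that $\mathcal E(WB)\ge\mathcal E(B/2)/2$. Let $\sigma_i$ be the singular values of $W$. Let $\bar W$ be obtained from $(W^TW)^{1/2}$ by replacing each $\sigma_i$ with $\max(\sigma_i,1/2)$. If $Z$ is standard normal in $\mathbb R^q$, the density of $\bar WZ$ is everywhere at least $\det(2\bar W)^{-1}$ times that of $Z/2$. Writing $\hat\mu$ for the Fourier transform,
$$\iint e^{-|W(a-a')|^2/2}d\mu\,d\mu\ \ge\ E|\hat\mu(\bar WZ)|^2\ \ge\ \frac{E|\hat\mu(Z/2)|^2}{\det(2\bar W)}\ \ge\ \frac{\mathcal E(B/2)}{\det(2\bar W)}.$$
Because $\sum\sigma_i^2<1$, at most three singular values exceed $1/2$. If $k\ge1$ of them do, the arithmetic–geometric mean inequality gives $\det(2\bar W)\le(2/\sqrt k)^k\le2$. If none does, the determinant is one. The claim follows.

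For $u>0$, the set $uT_x(B)$ is the image of $uWB$ under a map with Lipschitz constant one. Hence $\mathcal E(uT_x(B))\ge\mathcal E(uB/2)/2$. Take $u=3/r$ and iterate $p$ times. The cube $u2^{-p}[-1,1]^q$ has diameter at most one, so
$$\mathcal E(uS)\ge2^{-p-1}.$$

We may assume $P$ is finite and nonempty. The symmetric set $H=\{z:|Wz|\le3/2\}$ has standard Gaussian measure at least $1/2$, since $E|WZ|^2<1$. By symmetry and Jensen's inequality, $v+H$ has measure at least $e^{-|v|^2/2}/2$. For fixed $a\in P$, the sets $u(a'-a)+H$, $a'\in P$, are disjoint. Therefore
$$\sum_{a'\in P}e^{-u^2|a'-a|^2/2}\le2.$$
The uniform measure on $uP$ now gives $\mathcal E(uS)\le2/|P|$. ♦

Call two left-infinite histories of signs *$\zeta$-distinguishable* if some common nonempty continuation by signs leads to outputs differing by more than $\zeta$. Let $N(\zeta)$ be the largest size of a pairwise $\zeta$-distinguishable family.

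**THEOREM 3.2:** Suppose C.2 holds.

(a) For every $\zeta>0$, $\ N(\zeta)\le4+576\,q|\beta|^2/\zeta^2$.

(b) Under C.1 with fair signs,
$$4+576L^2q|\beta|^2\ \ge\ e^{-1}\left(\frac2{1+\sqrt Q}\right)^L.\quad ♦$$

*Proof.* (a) Assume $\beta\ne0$. Starting from states $a$ and $a'$, all later outputs under common inputs differ by at most $|\beta||W(a-a')|$. Apply Lemma 3.1 with $r=\zeta/|\beta|$ and the least admissible $p$, so that $2^p\le\max(1,12\sqrt q/r)$. There are $2^p$ choices for the last $p$ signs. Thus $N(\zeta)\le2^p\cdot2^{p+2}$, which gives (a).

(b) Fix values of $X_1,\dots,X_L$ for which the conditional mean of $L^{-1}\sum_{t=1}^L(X_{t-L}-O_t)^2$ is at most $Q$. The inputs $X_{1-L},\dots,X_0$ remain independent fair signs.

Take a maximal pairwise $(1/L)$-distinguishable family. For every history, $(O_1,\dots,O_L)$ is coordinatewise within $1/L$ of the output vector of some member. By (3.1) and (3.2),
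$$N(1/L)\ge\left(\frac2{1+\sqrt Q+1/L}\right)^L\ge e^{-1}\left(\frac2{1+\sqrt Q}\right)^L.$$
Now use (a). ♦

Theorem 3.2 treats width and output weights as interchangeable. For analytic networks, width is much more effective. The next lemma is the reason. Its number of variables does not depend on $q$.

**LEMMA 3.3:** Suppose C.2 and C.3 hold. Let $1\le m<L$ and $0<\lambda\le1$, and suppose that
$$|\beta|\lambda^m\le1,\qquad 0<\kappa\le\frac{\lambda}{6C_GL}.$$
Fix inputs $x_0,\dots,x_{L-1}$ and a state $a^*$. There are an integer
$$k\le\frac{m}{\lambda^2\log(1/\kappa)}$$
and real polynomials $P_m,\dots,P_{L-1}$ in $k$ variables, of degree at most $L$, with the following property. Whenever $|W(A_{-1}-a^*)|\le\kappa^3$, there is $f\in\mathbb R^k$ such that
$$|\alpha+\beta^TA_t-P_t(f)|\le4\kappa^2,\qquad m\le t<L.\quad ♦$$

*Proof.* Let $z_t^*$ be the vector of net inputs at time $t$ when $A_{-1}=a^*$. For a forcing term $f=(f_0,\dots,f_m)$, extended by zero after time $m$, define
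$$v_0(f)=f_0,\qquad v_t(f)=W\big[G(z^*_{t-1}+v_{t-1}(f))-G(z^*_{t-1})\big]+\lambda^tf_t. \tag{3.3}$$
The actual net inputs are $z_t^*+v_t(g)$, where $g=(W(A_{-1}-a^*),0,\dots,0)$. They satisfy $|v_t(g)|\le\kappa^3$ for all $t$.

Put $u_t=\lambda^{-t}v_t$ for $0\le t\le m$, and $D_t=\operatorname{diag}G'(z_t^*)$. Up to time $m$, equation (3.3) reads
$$\mathcal Lu-\mathcal N(u)=f,$$
where $(\mathcal Lu)_0=u_0$, $\mathcal N(u)_0=0$, and for $t\ge1$
$$(\mathcal Lu)_t=u_t-\lambda^{-1}WD_{t-1}u_{t-1},$$
$$\mathcal N(u)_t=\lambda^{-t}W\big[G(z^*_{t-1}+v_{t-1})-G(z^*_{t-1})-D_{t-1}v_{t-1}\big].$$
On the convex set of real $u$ with $|\lambda^tu_t|\le3\kappa^2$ for all $t$, the map $\mathcal N$ has Lipschitz constant at most $3C_G\kappa^2/\lambda\le\kappa/2$.

*Step 1: $\mathcal L$ has few small singular values.* The matrix $\mathcal L$ is triangular with unit diagonal, and the squares of its other entries sum to at most $m/\lambda^2$. Its determinant is one, so its singular values satisfy
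$$\sum_i(s_i^2-1-\log s_i^2)\le m/\lambda^2.$$
Every summand is nonnegative. A summand with $s_i<\kappa$ is at least $2\log(1/\kappa)-1\ge\log(1/\kappa)$.

Let $V$ be the span of the left singular vectors with $s_i<\kappa$. Then $k=\dim V$ obeys the stated bound. If $\Pi$ is the orthogonal projection onto $V$, the operator $\mathcal L^{-1}(I-\Pi)$ has norm at most $1/\kappa$. Note that $V$ does not depend on $A_{-1}$.

*Step 2: the forcing can be moved into $V$.* Let $u$ be the solution with forcing $g$. For $|\xi|\le2\kappa^2$ put
$$H(\xi)=\mathcal N(u+\xi)-\mathcal N(u)-g.$$
On this ball $|\lambda^t(u_t+\xi_t)|\le3\kappa^2$. Hence $H$ has Lipschitz constant at most $\kappa/2$, and $|H(\xi)|\le2\kappa^3$. It follows that $\mathcal L^{-1}(I-\Pi)H$ is a contraction of the ball into itself. At its fixed point $\xi$,
$$\mathcal L(u+\xi)-\mathcal N(u+\xi)=-\Pi H(\xi)=:f.$$
Thus $f\in V$, $|f|\le2\kappa^3$, and $|v_m(f)-v_m(g)|=\lambda^m|\xi_m|\le2\kappa^2\lambda^m$.

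There is no forcing after time $m$, so this difference does not grow. Define
$$y_t(f)=\alpha+\beta^TG(z_t^*+v_t(f)).$$
Since $|\beta|\lambda^m\le1$,
$$|y_t(f)-y_t(g)|\le2\kappa^2,\qquad m\le t<L. \tag{3.4}$$

*Step 3: polynomial approximation.* Allow $f$ to be complex, with $|f|\le r_0=(6C_GL^{3/2})^{-1}$. Then $\sum_t|f_t|\le(6C_GL)^{-1}$.

As long as $|v_{t-1}|\le(C_GL)^{-1}$, the bound $|G'(z)|\le1+C_G|\operatorname{Im}z|$ gives
$$|v_t|\le(1+1/L)|v_{t-1}|+|f_t|.$$
By induction, $|v_t|\le e/(6C_GL)$ for all $t<L$. So $y_t$ is holomorphic on this ball, and $|y_t(f)-y_t(0)|\le|\beta|$ there.

Let $P_t$ be the Taylor polynomial of degree $m+1\le L$ of the restriction of $y_t$ to $V$. Its coefficients are real. For $f\in V$ with $|f|\le2\kappa^3\le\kappa r_0$, Cauchy's estimate along the line through $f$ gives
$$|y_t(f)-P_t(f)|\le|\beta|\sum_{j\ge m+2}\kappa^j\le2\kappa^2,$$
where we used $\kappa\le\lambda$. Combine this with (3.4). ♦

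We can now prove the main lower bound.

**THEOREM 3.4:** Suppose C.1–C.3 hold. For each $R_0>0$ there is $L_0$, depending only on $R_0$ and $G$, such that the following is true. If $L\ge L_0$ and $R_0\le R\le\mathcal R(\sqrt Q+2/L)$, then
$$\log(1+|\beta|^2)\ \ge\ \Big(L-\frac{1+R}{2R}\log_2q\Big)\log L-5L\log\log L. \tag{3.5}$$
In particular, if $\log q=o(L)$ and $Q$ is at most a fixed number below $\operatorname{Var}X_0$, then $|\beta|^2\ge L^{(1-o(1))L}$. ♦

*Proof.* Set
$$h=\lceil L/\log L\rceil,\qquad\kappa=2^{-h},\qquad\lambda=(\log L)^2/\sqrt L,$$
$$p=\lceil\tfrac12\log_2q\rceil+3h+3,\qquad n=\lceil(p+2+h)/R\rceil,\qquad m=L-p-n.$$
For some $C_0$ depending only on $R_0$,
$$m\ge L-\frac{1+R}{2R}\log_2q-C_0h. \tag{3.6}$$
If $m<1$, the right side of (3.5) is negative for large $L$. So assume $m\ge1$, and suppose for a contradiction that $|\beta|\lambda^m\le1$.

The outputs $O_m,\dots,O_{m+n-1}$ have targets $X_{m-L},\dots,X_{-p-1}$. These targets are independent of $X_{-p},\dots,X_{L-1}$. Fix values of the latter inputs for which the conditional mean square error, averaged over the $n$ outputs, is at most $Q$.

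Apply Lemma 3.1 with $r=\kappa^3$ and the inputs $X_{-p},\dots,X_{-1}$. A maximal separated set gives at most $2^{p+2}$ states $a^*$ such that $|W(A_{-1}-a^*)|\le\kappa^3$ always holds for one of them. For large $L$, Lemma 3.3 applies to each $a^*$, with
$$k\le\frac{L}{(\log2)(\log L)^3}.$$

Let $\bar F(y)$ be $F(y)$ clipped to $[-1,1]$ and then rounded down to a multiple of $1/L$. This is a nondecreasing step function with at most $2L$ jumps. Hence the vector
$$\big(\bar F(P_t(f))\big)_{m\le t<m+n}$$
is determined by the signs of at most $2L^2$ polynomials in $f$ of degree at most $L$. By Warren's bound, or by the trivial bound $3^k$ when there are fewer than $k$ polynomials, it takes at most $(16eL^3)^k\le L^{4k}$ values.

Let $\mathcal C$ collect these vectors over all $a^*$. For large $L$,
$$\log_2|\mathcal C|\le p+2+\frac{4L}{(\log2)^2(\log L)^2}<p+2+h\le nR.$$
On the other hand, clipping the outputs does not increase their errors. The clipped output vector is always coordinatewise within $4\kappa^2+1/L\le2/L$ of a member of $\mathcal C$. So $\mathcal C$ approximates the targets with root mean square error at most $\sqrt Q+2/L$, and (3.1) gives $\log_2|\mathcal C|\ge nR$. This is a contradiction.

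Therefore $|\beta|^2>\lambda^{-2m}=(L/\log^4L)^m$. Together with (3.6) and $h\log L=O(L)$, this proves (3.5). The last assertion follows by taking $R$ to be a fixed positive number. ♦

We turn to constructions. Let $\chi_*:\mathbb R\to\{-1,1\}$ be constant on each interval $[i,i+1)$, $i\in\mathbb Z$, and suppose that every finite word of signs occurs in $\chi_*(0),\chi_*(1),\dots$. Define the convolution
$$G_*=\chi_**\tfrac12\operatorname{sech}^2.$$
Then $|G_*|\le1$ and $|G_*'|\le\frac12\int|(\operatorname{sech}^2)'|=1$. The function $G_*$ is bounded and holomorphic for $|\operatorname{Im}z|<1$, because $|\operatorname{sech}^2(x+iy)|\le\operatorname{sech}^2x/\cos^2y$.

If $\chi$ is any sign-valued step function with jumps at integers, then translates of $G_*$ converge to $\chi*\frac12\operatorname{sech}^2$ uniformly on compact sets. Taking $\chi=\operatorname{sign}$ gives $\tanh$. In particular, $\sup|G_*'|=1$.

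**PROPOSITION 3.5:** Let $F$ be the identity, let $G$ be $\tanh$ or $G_*$, and let $L$ be large. Each of the following is achieved by a network satisfying C.2 with $Q\le L^{-2}$.

(a) Under C.1, $\ q=L+1$ and $|\beta|^2\le L^2(2L)^L$.

(b) For fair signs, any $\varepsilon\in[1/L,1/2]$ and any odd $\ell=2j+1$ with $1\le\ell\le L$,
$$q\le C\nu L^6\Big(\frac2{1-\varepsilon}\Big)^{\ell},\qquad|\beta|^2\le\nu\Big(\frac{3L}\varepsilon\Big)^{L-\ell}.$$
Here $C$ is an absolute constant, $\nu=2^{j+1}$ for $\tanh$, and $\nu=1$ for $G_*$. ♦

*Proof.* A *line* of $n+1$ units applies $\tanh$ to a signal $y$ and then applies $u\mapsto\tanh(wu)$ at each of $n$ further steps, with $0<w\le1$. Since $1-u^2/3\le(\tanh u)/u\le1$, its final value is
$$w^ny(1-\vartheta),\qquad0\le\vartheta\le\frac{y^2}3\sum_{i=0}^nw^{2i}. \tag{3.7}$$
For (a) with $\tanh$, take $n=L$, $y=X_t/L$, $w^2=1/(2L)$, and output weight $Lw^{-L}$ on the last unit. Then $\|W\|_F^2=1/2$, and the error is at most $L^{-2}$.

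For (b) we use a store, a decoder and a line.

*The store.* Put $\mu=(1-\varepsilon)/2$, and let
$$U_t=\tanh\big((1-\mu)L^{-1/2}X_t+\sqrt\mu\,V_{t-1}\big),\qquad V_t=\tanh(\sqrt\mu\,U_{t-1}).$$
Use $M$ identical copies of each unit, with all connections between the two groups of weight $\sqrt\mu/M$. These contribute $2\mu=1-\varepsilon$ to $\|W\|_F^2$.

We have $U_t=\phi_{X_t}(U_{t-2})$ for two increasing maps $\phi_{\pm1}$ of $I=[-L^{-1/2},L^{-1/2}]$ into itself. Their images are at distance at least $2\tanh(\varepsilon L^{-1/2})\ge L^{-3/2}$. Their derivatives on $I$ are at least $\mu(1-1/L)^2$. Hence the $2^{j+1}$ intervals $\phi_{x_0}\circ\dots\circ\phi_{x_j}(I)$ are separated by gaps of at least $\mu^jL^{-3/2}/4$. The value $U_t$ lies in the interval labelled $(X_t,X_{t-2},\dots,X_{t-2j})$.

*The decoder.* Multiply these intervals by $\Lambda=4(L+2)L^{3/2}\mu^{-j}$. Every gap then contains an integer at distance at least $L/2$ from both its ends. Let $\chi$ be a sign-valued step function that jumps only at these chosen integers and equals $x_j$ on the interval labelled $(x_0,\dots,x_j)$. Put $\psi=\chi*\frac12\operatorname{sech}^2$. Then
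$$|\psi(\Lambda U_{t-1})-X_{t-\ell}|\le2(1-\tanh(L/2))\le4e^{-L}.$$

The function $\psi$ is a constant plus a signed sum of fewer than $2^{j+1}$ translates of $\tanh$. In the $\tanh$ case we use one unit for each translate. In the $G_*$ case we provisionally use a single unit with activation $\psi$. Each decoder unit has weight $\Lambda/M$ on every copy of $U$. With $M=\lceil3\nu\Lambda^2/\varepsilon\rceil$, the decoder contributes at most $\varepsilon/3$ to $\|W\|_F^2$.

*The line.* If $\ell=L$, output the decoded value directly. Otherwise put $w^2=\varepsilon/(3L)$, and feed $w/\sqrt\nu$ times the decoded value into a line of $L-\ell$ units. This contributes at most $\varepsilon/3$ to $\|W\|_F^2$. Give the last unit the output weight $\sqrt\nu\,w^{-(L-\ell)}$.

By (3.7), the error is at most $4e^{-L}+w^2<1/L$. The width is at most $2M+\nu+L$, as required.

Finally, for $G_*$, replace each activation $\tanh$ or $\psi$ in (a) and (b) by a translate of $G_*$. This changes only the biases. Net inputs lie in a compact set, on which the replacement error can be made less than any $\delta>0$. Stationary states then change by at most $\sqrt q\,\delta/(1-\|W\|_F)$, so the error remains below $1/L$ for small $\delta$. ♦

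The upper and lower bounds now meet. For fair signs and identity $F$, let $B(L,q)$ be the infimum of $\log(1+|\beta|^2)$ over networks of width $q$ with $\|W\|_F<1$ and $Q\le L^{-2}$.

**COROLLARY 3.6:** Uniformly in $q>L$, as $L\to\infty$:

(a) For $G=G_*$,
$$B(L,q)=(L-\log_2q)^+\log L+O(L\log\log L).$$

(b) For logistic units, up to errors $O(L\log\log L)$,
$$(L-\log_2q)^+\log L\ \le\ B(L,q)\ \le\ (L-\tfrac23\log_2q)^+\log L.$$

The lower bound holds for every $G$ satisfying C.2 and C.3. ♦

*Proof.* The lower bound is trivial for $q>2^L$. For $q\le2^L$, apply Theorem 3.4 with $R=1-\log_2(1+3/L)$, as permitted by (3.2).

For the upper bounds, put $c=1$ for $G_*$ and $c=2/3$ for $\tanh$. With $\varepsilon=1/\log L$, Proposition 3.5(b) uses at most $2^{\ell/c+O(L/\log L)}$ units. Take the largest positive odd
$$\ell\le\min(L,\ c\log_2q-C'L/\log L),$$
with $C'$ a sufficiently large constant, and pad the network with idle units. If there is no such $\ell$, use Proposition 3.5(a). ♦

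The construction also shows that Theorem 3.2 is nearly exact. Take $\varepsilon=1/L$ and $\ell\in\{L-1,L\}$. Then $q|\beta|^2\le2^LL^{O(1)}$ for $G_*$, which matches part (b). For logistic units the same choice gives $4^LL^{O(1)}$.

For part (a), use the store alone, with $M=1$ and output $\Lambda U_t$. Two histories that differ in their last $2j$ signs are $1$-distinguishable within two further steps. So two logistic units give $N(1)\ge4^j$ with $|\beta|^2=4^jj^{O(1)}$.

We finally apply these results to recurrent back-propagation, as defined in KHW's Assumption A.4. Write $\omega=(\alpha,\beta)$, let $\hat\Delta_0$ be their initial gradient matrix, and put $\tau_t=\sum_{s<t}\eta_s$.

**ASSUMPTION C.4:** $F$ is the identity. The parameter set is $\Theta=\Theta_o\times\Theta_h$, where $\Theta_o$ is a compact convex set of output weights containing zero, and $\Theta_h$ is a compact set of hidden weights with $\|W\|_F<1$. The projection is to a nearest point. Moreover $\hat\Delta_0=0$, $|\hat\omega_0|\le1$, and $\eta_t\le1/(q+1)$. ♦

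The bound on $\eta_t$ ensures that a step in the output weights does not overshoot the current target. The initial hidden weights are arbitrary.

**COROLLARY 3.7:** Given C.1–C.4, the following hold on every sample path as $L\to\infty$.

(a) If $\log q=o(L)$ and $Q(\hat\theta_t)$ is at most a fixed number below $\operatorname{Var}X_0$, then $t\ge\tau_t\ge L^{(1-o(1))L}$.

(b) For fair signs and any width, $Q(\hat\theta_t)\le L^{-2}$ implies $q+t\ge c\,2^L/L^2$, with $c>0$ absolute. ♦

*Proof.* The Elman recurrence does not involve $\omega$, so the corresponding rows of $\hat\Delta_t$ remain zero. Before projection, the update is $\hat\omega_t+\eta_t\hat e_ta_t$, where $a_t=(1,\hat A_t)$ and $\hat e_t=Y_t-\hat O_t$. Projection does not increase the norm, and $\eta_t|a_t|^2\le1$. Hence
$$|\hat\omega_{t+1}|^2\le|\hat\omega_t|^2+\eta_t(2\hat e_t\hat O_t+\hat e_t^2)=|\hat\omega_t|^2+\eta_t(Y_t^2-\hat O_t^2).$$
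Thus $|\hat\beta_t|^2\le1+\tau_t\le1+t/(q+1)$. Apply Theorem 3.4 for (a) and Theorem 3.2(b) for (b). ♦

This proof uses only $|\hat A_{ti}|\le1$, so it also applies when training is done in KHW's original coordinates. If in addition $\eta_t\le1/(t+1)$, then $\tau_t\le1+\log t$, and (a) gives $t\ge\exp(L^{(1-o(1))L})$.

Contraction itself imposes no such cost. Consider a line of $L+1$ units with $w=1-1/L$ and $y=X_t/L$. Its recurrent matrix has spectral norm $1-1/L$, so KHW's general Theorem 3.2 covers it. By (3.7), an output weight of at most $4L$ gives $Q\le L^{-2}$.

For fair signs this network also learns in polynomial time, by a standard least mean squares argument (cf. Cesa-Bianchi, Long and Warmuth, 1996). Hold the hidden weights fixed, start from the zero state, and put $Y_t=0$ for $t<L$. Then $Y_t=\omega_*^Ta_t$ exactly, with $|\omega_*|\le8L$. Let $\Theta_o$ be the ball of radius $8L$, and put $d_t=\hat\omega_t-\omega_*$. We have
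$$|d_{t+1}|^2\le|d_t|^2-\eta_t\hat e_t^2,\qquad|d_t^Ta_{t+L}|\le\sum_{s=t}^{t+L}|\hat e_s|.$$
Since $a_{t+L}$ is stationary and independent of $d_t$, nonincreasing rates give
$$\sum_t\eta_{t+L}\,EQ(\hat\theta_t)\le(L+1)^2|d_0|^2.$$
With $\eta_t=(q+1)^{-1}(t+1)^{-2/3}$, we obtain $EQ(\hat\theta_t)\le L^{-2}$ at some time $t\le L^{O(1)}$.

## 4. SUMMARY AND CONCLUDING REMARKS

Under KHW's Elman restriction, an analytic network with monotone Lipschitz output can recall a long delay only with factorial output weights or exponential width. For fair signs we have found the optimal rate of exchange over analytic activations. For logistic units we have found the leading term at every subexponential width above $L$.

Relaxing the constant in the restriction does not make the cost polynomial. Suppose that $W$ has spectral norm below one and $\|W\|_F^2\le K$, where $1\le K\le q$. In the proof of Lemma 3.1 we then have $\det(2\bar W)\le2^{4K}$, and we multiply $u$ and the radius of $H$ by $\sqrt K$. The proof of Theorem 3.2 gives
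$$N(\zeta)\le4\cdot2^{(4K+1)p}\qquad\text{whenever }p\ge0\text{ is an integer with }2^p\ge6\sqrt{Kq}\,|\beta|/\zeta.$$
So recalling fair signs with $Q\le L^{-2}$, using polynomial width and output weights, requires $K$ to be at least of order $L/\log L$. The line above uses $K\le L$.

Two constants remain undetermined for logistic units. The width at which the $L\log L$ term disappears lies between $2^L$ and $2^{3L/2}$, to first order in the exponent. The least possible $q|\beta|^2$ lies between $2^L$ and $4^L$, up to polynomial factors. The example of $G_*$ shows that improving either lower bound requires more than analyticity of the activation.

Our results concern networks that receive only the current input and a constant. The training bounds concern the stationary error of the current weights, which is the criterion that KHW's algorithm is designed to minimize.
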